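# Minimum Distortion Quantization with Output Distribution Specified before the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which output distribution $P_X$ on $k$ letters should be specified for a quantizer when $P_X$ must be fixed before the source distribution is known, while the quantizer itself may be fitted to the source. For continuous sources on $[0,1]$, the worst-case minimum mean squared error (MMSE) of every $P_X$ is determined within absolute constant factors. The uniform distribution guarantees only $1/(4k)$. The triangular distribution $P_X(j)\propto j$ guarantees $2/(k+1)^2$, and no distribution guarantees less than $1/(6k(k+1))$. For each fixed source on $[0,1]$ with an absolutely continuous quantile function, the triangular distribution gives at most $(1+o(1))/(6k^2)$. Over this class the constant $1/6$ is optimal, only asymptotically triangular distributions attain it, and it is twice the constant for unconstrained quantizers. A Hall-type lemma for ordering intervals is the main tool. Order-optimal output distributions are also given for scalar sources with a bounded moment of order above two and for nonatomic vector sources on the unit cube.

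## I. Introduction

The distribution of a quantizer's output is often built into the system that follows it, such as an entropy coder, a constrained channel, or a data release format. Thresholds and reconstruction points can be recomputed for each new source, but the output distribution then has to stay the same. This raises a design question: which single output distribution serves all sources best, and how much is lost by committing to it?

Quantization with a given output distribution has been studied from several directions. A. Xu [1] showed that the optimal scalar quantizer has interval cells, placed in the best of $k!$ orders, and proposed optimizing the output distribution for a known source. C. Xu and Berger [2] studied approximation with prescribed weights and gave a high-resolution formula for equal weights. Rates for equal weights were developed further in [3]–[6]. They show that equal weights can be costly on the line. The worst-case MMSE has order $1/k$ for bounded sources and $k^{-(1-2/s)}$ under a bound on the $s$th moment [6], whereas unconstrained quantizers achieve $1/k^2$ in both cases [7]. To our knowledge, the choice of unequal weights that do not depend on the source has not been studied.

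This paper shows that such a choice restores the order $1/k^2$. It also identifies the asymptotically optimal choice for sources on $[0,1]$ with absolutely continuous quantile function. The gain comes entirely from the permutation in [1]. If the order of the cells were also fixed, a source with a gap in the middle of the largest cell would force an MMSE of order at least $1/k$, whatever the probabilities. When the order is free, small cells can be moved to where the source is sparse. The difficulty is that every cell must be used and the cells must fit together exactly.

## II. Problem statement

A *source* is a real random variable $W$ with finite variance and continuous cumulative distribution function $F_W$. Its quantile function $Q$ is strictly increasing on $(0,1)$ and may have jumps. A source on $[0,1]$ is *regular* if $Q$ is absolutely continuous. This holds, for example, if $W$ has a density that is positive almost everywhere on $[0,1]$.

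The probabilities of an output distribution $P_X$ are always listed as $0<p_1\le\dots\le p_k$. We put $q_0=0$ and $q_j=p_1+\dots+p_j$, and write $j(u)$ for the index with $q_{j-1}<u\le q_j$. Define
$$
D(W,P_X)=\min_{f:\,f(W)\sim P_X}\operatorname{mmse}(W\mid f(W)),\qquad 
\bar D(P_X)=\sup_{W\text{ on }[0,1]}D(W,P_X).
$$
The goal is to choose $P_X$ so that

- $\bar D(P_X)$ is small for a given $k$, and
- the worst value of $\limsup_k k^2D(W,P_X)$ over fixed sources is as small as possible.

The candidates will be the power laws
$$
P_k^\alpha(j)=\frac{j^\alpha}{1^\alpha+\dots+k^\alpha},
$$
and in particular the *triangular distribution* $T_k=P_k^1$, for which $T_k(j)=2j/(k(k+1))$. Lebesgue measure is written $|\cdot|$, and entropy $H$ is in nats.

## III. Derivation of optimal output distribution

### A. Problem conversion

An *arrangement* is a tuple of disjoint open intervals $S_1,\dots,S_k\subset(0,1)$ with $|S_j|=p_j$. For an interval $S$, let
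$$
V(S)=\min_c\int_S(Q-c)^2\,du,\qquad \ell(S)=\sup_SQ-\inf_SQ .
$$
Theorem 1 of [1] states that
$$
D(W,P_X)=\min_{\text{arrangements}}\ \sum_{j=1}^kV(S_j).\tag{1}
$$
This remains true when $Q$ has jumps. For fixed reconstruction points the monotone coupling minimizes squared error, and each arrangement is realized by setting $f(w)=j$ when $F_W(w)\in S_j$.

Taking $c$ to be the midrange gives
$$
V(S)\le \tfrac14|S|\,\ell(S)^2.\tag{2}
$$
For a source on $[0,1]$, the widths $\ell(S)$ of disjoint intervals sum to at most $1$.

We construct arrangements by forbidding bad positions for each cell. Call a family of open subintervals of $(0,1)$ of length $p_j$ *$j$-thin* if every finite subfamily covers a set of measure less than $q_j$. This condition plays the role of Hall's condition in matching.

**Lemma 1.** *If $\mathcal B_j$ is $j$-thin for each $j$, there is an arrangement with $S_j\notin\mathcal B_j$ for all $j$.*

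*Proof.* Fill $(0,1)$ from left to right. At the current position $u$, place the cell with the largest unused index $j$ such that $(u,u+p_j)\notin\mathcal B_j$. All trial intervals lie in $(0,1)$, because the unused lengths sum to $1-u$.

Suppose the procedure gets stuck at $u$, and let $j$ be the smallest unused index. Then $(u,u+p_j)\in\mathcal B_j$. Each cell $i<j$ was placed at some position $v_i$ while $j$ was available, so $(v_i,v_i+p_j)\in\mathcal B_j$. This interval contains $S_i$, since $p_i\le p_j$. Thus finitely many members of $\mathcal B_j$ cover the disjoint sets $S_1,\dots,S_{j-1},(u,u+p_j)$. Their total measure is $q_j$, which contradicts thinness. ∎

Thinness will be checked with the following covering fact.

(C) *If finitely many open intervals of length $p$ cover measure at least $q$, then $\lceil q/(2p)\rceil$ of them are pairwise disjoint.*

To see this, select the leftmost interval, discard those that meet it, and repeat. Each step removes intervals covering measure at most $2p$.

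For a source on $[0,1]$, let $\omega(t)$ be the supremum of $\sum\ell(S)$ over finite disjoint families of intervals of total length at most $t$. Then $\omega\le1$, and $\omega(0+)=0$ if the source is regular.

**Lemma 2.** *For a source on $[0,1]$, the intervals of length $p_j$ with $\ell(S)>2\omega(q_j)p_j/q_j$ form a $j$-thin family. In particular, some arrangement satisfies*
$$
\ell(S_j)\le 2p_j/q_j,\qquad j=1,\dots,k.\tag{3}
$$

*Proof.* Otherwise (C) gives $n=\lceil q_j/(2p_j)\rceil$ disjoint members of the family. As $q_j\ge p_j$, their total length $np_j$ is at most $q_j$. Their widths sum to more than $\omega(q_j)$, a contradiction. Lemma 1 now gives (3). ∎

An arrangement satisfying (3) is found with $O(k^2)$ width evaluations. For equal probabilities, bounds of this type follow from Chevallier's pigeonhole construction [3]. Here the cells are unequal and are also disjoint intervals, so (3) can be combined with $\sum_j\ell(S_j)\le1$. This combination avoids a logarithmic loss.

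For lower bounds we use the regular sources $W_{\varepsilon,\eta}$ with
$$
Q(u)=(1-\eta)\min\{u/\varepsilon,1\}+\eta u,\qquad 0<\varepsilon\le1,\quad 0<\eta<1 .
$$

**Lemma 3.** *For every $P_X$,*
$$
D(W_{\varepsilon,\eta},P_X)\ge\frac{(1-\eta)^2}{12\varepsilon^2}\sum_{j:\,q_j\le\varepsilon}p_j^3 .
$$

*Proof.* Suppose adjacent cells of lengths $a<b$ fill $J=(z,z+t)$, where $t=a+b$. Let $m$ be the mean of $Q$ on $J$, and put $\Lambda(x)=\int_z^{z+x}(m-Q)\,du\ge0$. Cutting $J$ at $z+x$ gives total cost
$$
V(J)-\frac{t\,\Lambda(x)^2}{x(t-x)} .
$$
The interval $(z+a,z+b)$ has the same center as $J$. Since $Q$ is concave, its mean there is at least $m$, so $\Lambda(a)\ge\Lambda(b)$. Placing the shorter cell first is therefore no worse.

By successive swaps, $S_j=(q_{j-1},q_j)$ is optimal. On the cells with $q_j\le\varepsilon$, the function $Q$ is affine with slope at least $(1-\eta)/\varepsilon$. A cell of length $p$ on which $Q$ has constant slope $\lambda$ costs $\lambda^2p^3/12$, which gives the bound. ∎

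### B. Solution at finite resolution

Lemma 3 suggests the quantity
$$
K(P_X)=\max_{1\le j\le k}\ \frac{p_1^3+\dots+p_j^3}{(p_1+\dots+p_j)^2}.
$$
By the identity $1^3+\dots+j^3=(1+\dots+j)^2$, all $k$ ratios are equal for $T_k$.

**Lemma 4.** *For every $P_X$ on $k$ letters, $K(P_X)\ge 2/(k(k+1))$, with equality if and only if $P_X=T_k$.*

*Proof.* Put $a_i=p_i/K(P_X)$, $A_j=\sum_{i\le j}a_i$ and $\tau_j=j(j+1)/2$. Then $\sum_{i\le j}a_i^3\le A_j^2$, so
$$
e_j:=\sum_{i\le j}(a_i^3-i^3)\le A_j^2-\tau_j^2 .
$$
Also $A_j^3/j^2\le\sum_{i\le j}a_i^3$ by convexity, so $A_j\le j^2$.

We prove $A_j\le\tau_j$ by induction. The induction hypothesis gives $e_i\le0$ for $i<j$. The tangent line inequality for the cube and summation by parts yield
$$
A_j-\tau_j\le\sum_{i\le j}\frac{a_i^3-i^3}{3i^2}\le\frac{e_j}{3j^2}\le(A_j-\tau_j)\,\frac{A_j+\tau_j}{3j^2}.
$$
The last fraction is at most $2/3$, so $A_j>\tau_j$ is impossible. Hence $1/K(P_X)=A_k\le\tau_k$.

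If $A_k=\tau_k$, every tangent line inequality is an equality, so $a_i=i$ for all $i$. Conversely, $K(T_k)=1/\tau_k$ by the identity above. ∎

We can now state the first main result.

**Theorem 1.** *Every output distribution satisfies*
$$
\tfrac1{12}K(P_X)\le\bar D(P_X)\le\tfrac92K(P_X).\tag{4}
$$
*Moreover, with the infimum taken over distributions on $k$ letters,*
$$
\frac1{6k(k+1)}\le\inf_{P_X}\bar D(P_X)\le\bar D(T_k)\le\frac2{(k+1)^2}.\tag{5}
$$

*Proof.* The lower bound in (4) is Lemma 3 with $\varepsilon=q_j$ and $\eta\to0$. Lemma 4 then gives the lower bound in (5).

For the upper bounds, take an arrangement satisfying (3), and write $\ell_j=\ell(S_j)$ and $K=K(P_X)$. If $q_j\le2/3$, let $m>j$ be the first index with $q_m\ge3q_j/2$. There are two cases.

- If $p_m\ge q_{m-1}$, then $K\ge p_m^3/q_m^2\ge p_m/4\ge p_j^2/(4q_j)$.
- Otherwise $3q_j/2\le q_m<3q_j$, and $K\ge p_j^2(q_m-q_j)/q_m^2\ge 2p_j^2/(9q_j)$.

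In both cases $p_j\ell_j^2\le(2p_j^2/q_j)\ell_j\le9K\ell_j$. If $q_j>2/3$, then (3) gives $p_j\ell_j^2\le9p_j^3$. Since $\sum\ell_j\le1$ and $\sum p_j^3\le K$, we obtain $\sum p_j\ell_j^2\le18K$. Together with (2), this proves (4).

For $T_k$,
$$
\frac{p_j^2}{q_j}=\frac{4j}{(j+1)k(k+1)}\le\frac4{(k+1)^2}.\tag{6}
$$
Hence $\sum_jV(S_j)\le\frac12\sum_j(p_j^2/q_j)\ell_j\le2/(k+1)^2$. ∎

### C. Solution at high resolution

We now fix the source and let $k\to\infty$ with $P_X=P_k^\alpha$. Put $\gamma=\alpha+1$ and $\pi_k(u)=kp_{j(u)}$. Comparing power sums with integrals gives
$$
\frac{p_j}{q_j}\le\frac\gamma j,\qquad 
\frac1\gamma\Big(\frac jk\Big)^\gamma\le q_j\le\gamma\Big(\frac jk\Big)^\gamma,\qquad 
\pi_k\le\gamma,\qquad \pi_k(u)\to\gamma u^{\alpha/\gamma}.\tag{7}
$$
We consider two settings, whose normalizations can be removed by scaling.

- **(A)** $\alpha=1$, and $W$ is a regular source on $[0,1]$.
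- **(B)** $\alpha>1$, and $\mathbb E|W|^s\le1$ for some $s>2(\alpha+1)/(\alpha-1)$.

The next lemma controls the smallest cells.

**Lemma 5.** *Under (A) or (B), there is a bounded function $\rho$ on $(0,1]$ with $\rho(0+)=0$, and for each $k$ there are $j$-thin families $\mathcal B_j$, with the following property. If an arrangement has $S_j\notin\mathcal B_j$ whenever $q_j\le\varepsilon$, then*
$$
k^2\sum_{j:\,q_j\le\varepsilon}V(S_j)\le\rho(\varepsilon).
$$
*Under (B), $\rho$ depends only on $\alpha$ and $s$.*

*Proof.* Under (A), take the families of Lemma 2. By (2) and (6), $\rho=2\omega$ works.

Under (B), let $C$ denote constants depending only on $\alpha$ and $s$. For $j\ge8\gamma$ we have $p_j\le q_j/8$. Put $M_j=(4/q_j)^{1/s}$. Let $\mathcal B_j$ consist of the intervals of length $p_j$ that meet $\{|Q|>M_j\}$ or have $\ell(S)>8M_jp_j/q_j$.

The set $\{|Q|>M_j\}$ consists of at most two end intervals of $(0,1)$. By Markov's inequality it has measure at most $q_j/4$. The members of $\mathcal B_j$ that meet it therefore cover at most $q_j/4+2p_j\le q_j/2$. Any finitely many of the other members cover less than $q_j/2$. Otherwise (C) would give disjoint intervals on which $|Q|\le M_j$ and whose widths sum to more than $2M_j$. Thus $\mathcal B_j$ is $j$-thin.

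By (2) and (7), $S_j\notin\mathcal B_j$ implies
$$
V(S_j)\le Cj^{-3}q_j^{1-2/s}.
$$
For $j<8\gamma$, take $\mathcal B_j$ empty. The same bound holds, because $V(S_j)\le\int_{S_j}Q^2\le p_j^{1-2/s}$ by Hölder's inequality.

The assumption on $s$ says that $\beta=\gamma(1-2/s)>2$. If $m$ is the last index with $q_m\le\varepsilon$, then
$$
k^2\sum_{j\le m}V(S_j)\le Ck^{2-\beta}\sum_{j\le m}j^{\beta-3}\le C(m/k)^{\beta-2}\le C\varepsilon^{(\beta-2)/\gamma}.
$$
We take the last expression as $\rho(\varepsilon)$. ∎

Let $h=Q'$, which exists and is finite almost everywhere. Let $h^*$ be its decreasing rearrangement on $(0,1)$. The following is a counterpart of Bennett's integral [8] in which the order of the cells is optimized.

**Theorem 2.** *Under (A) or (B),*
$$
\lim_{k\to\infty}k^2D(W,P_k^\alpha)=\frac{\gamma^2}{12}\int_0^1u^{2\alpha/\gamma}\,h^*(u)^2\,du<\infty.\tag{8}
$$
*Under (B), also $D(W,P_k^\alpha)\le C_{\alpha,s}/k^2$ for every $k$.*

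*Proof.* Lemmas 1 and 5 give $k^2D(W,P_k^\alpha)\le\rho(1)$. It remains to identify the limit.

Choose any arrangement for each $k$. For $u$ in a cell $S$, put
$$
b_k(u)=k|S|,\qquad g_k(u)=V(S)/|S|^3,\qquad r_k(u)=\ell(S)/|S| .
$$
Then $k^2\sum_jV(S_j)=\int b_k^2g_k$ and $b_k\le\gamma$. If $Q$ is differentiable at $u$, it differs from its tangent line by $o(|S|)$ uniformly on intervals $S\ni u$ as $|S|\to0$. Therefore
$$
r_k\to h,\qquad g_k\to h^2/12\qquad\text{almost everywhere}.\tag{9}
$$

*Lower bound.* The increasing rearrangement of $b_k$ is $\pi_k$. For any $M$, bounded convergence and the rearrangement inequality [9] give
$$
12\int b_k^2g_k\ge\int b_k^2\min\{h,M\}^2-o(1)\ge\int\pi_k^2\min\{h^*,M\}^2-o(1).
$$
Apply this to optimal arrangements, use (7), and let $M\to\infty$.

*Upper bound.* Fix $0<\delta<\varepsilon<1$. Let $Z_k$ be the set of $u$ lying in some open interval $S$ with $|S|\le\gamma/k$ and $\ell(S)>(h(u)+\delta)|S|$. These sets decrease to a null set, so $|Z_k|<\delta$ for large $k$.

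For $q_j>\varepsilon$, forbid the intervals of length $p_j$ with
$$
\ell(S)>\theta_jp_j,\qquad \theta_j=h^*(q_j-\delta)+\delta .
$$
Up to a null set, they lie in $Z_k\cup\{h>h^*(q_j-\delta)\}$, which has measure less than $q_j$. They therefore form a $j$-thin family. For $q_j\le\varepsilon$, use the families of Lemma 5. Lemma 1 gives an arrangement avoiding all of these families.

On the cells with $q_j>\varepsilon$, we have $r_k\le\theta_j\le h^*(\varepsilon-\delta)+\delta$ and $g_k\le r_k^2/4$. By (9) and bounded convergence, replacing $g_k$ by $r_k^2/12$ on these cells changes $\int b_k^2g_k$ by $o(1)$. Since $h^*$ is decreasing, we obtain
$$
\limsup_k k^2D(W,P_k^\alpha)\le\rho(\varepsilon)+\frac{\gamma^2}{12}\int_\varepsilon^1u^{2\alpha/\gamma}\big(h^*(u-\delta)+\delta\big)^2du .
$$
Let $\delta\to0$ and then $\varepsilon\to0$. ∎

The second main result identifies the optimal output distribution at high resolution.

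**Theorem 3.**

*(a) Every regular source on $[0,1]$ satisfies*
$$
\lim_{k\to\infty}k^2D(W,T_k)=\frac16\int_0^1\!\!\int_0^1\min\{h(u),h(v)\}^2\,du\,dv\le\frac16 .
$$

*(b) Let $k$ range over an infinite set of positive integers. Let $P_k$ be output distributions on $n_k$ letters such that $\limsup_kk^2D(W,P_k)\le1/6$ for every regular source on $[0,1]$. Then*
$$
n_k\ge(1-o(1))k\qquad\text{and}\qquad H(P_k)\ge H(T_k)-o(1).
$$

*(c) If in addition $n_k=k$, then $\|P_k-T_k\|_1\to0$, and $k^2D(W,P_k)\to1/6$ for uniform $W$. In particular, no sequence of $k$-letter distributions achieves a constant below $1/6$ for all regular sources.*

*Proof.* (a) The double integral equals $\int2u\,h^*(u)^2du$, so the identity is (8). The bound follows from $\min\{h(u),h(v)\}^2\le h(u)h(v)$ and $\int h\le1$.

(b) Define $x_k(u)=(kp_{j(u)})^2$ from the probabilities of $P_k$. For the uniform source, $k^2D=\frac1{12}\int x_k$. Hence $\int x_k\le2+o(1)$, and in particular $\max_jp_j\to0$.

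If $t<\varepsilon$, the intervals $(q_{j-1},q_j]$ with $q_j\le\varepsilon$ therefore cover $(0,t)$ for large $k$. Lemma 3 gives $\limsup_k\int_0^tx_k\le2\varepsilon^2/(1-\eta)^2$. Letting $\eta\to0$ and $\varepsilon\downarrow t$, we find that the uniformly bounded functions
$$
E_k(t)=\int_0^t(x_k(u)-4u)\,du
$$
satisfy $\limsup_kE_k(t)\le0$ for every $t\in[0,1]$.

Let $\varphi(x)$ be either $x^{-1/2}$ or $-\frac12\ln x$. Both are decreasing and strictly convex. Fix $\delta>0$, and put $y(u)=4u+\delta$ and $w(u)=-\varphi'(y(u))$. The function $w$ is smooth, positive and decreasing on $[0,1]$. Integration by parts and Fatou's lemma give
$$
\int w\,(x_k-y)\le w(1)E_k(1)+\int(-w')E_k\le o(1).
$$
With $B(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\ge0$, it follows that
$$
\int\varphi(x_k)\ge\int\varphi(y)+\int B(x_k,y)-o(1).\tag{10}
$$
Dropping $B$ and letting $\delta\to0$ shows that $\liminf_k\int\varphi(x_k)\ge\int\varphi(4u)\,du$. For the two choices of $\varphi$, this reads
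$$
\liminf_k\frac{n_k}k\ge1,\qquad \liminf_k\big(H(P_k)-\ln k\big)\ge\tfrac12-\ln2 .
$$
A Riemann sum gives $H(T_k)=\ln k+\frac12-\ln2+o(1)$, which proves (b).

(c) Take $\varphi(x)=x^{-1/2}$. Now $\int\varphi(x_k)=1$, so (10) shows that $\limsup_k\int B(x_k,4u+\delta)\,du$ tends to $0$ with $\delta$. Fix $a\in(0,1)$. By strict convexity, $B(x,4u+\delta)$ is bounded below by a positive constant when $u\ge a$, $\delta\le a/2$ and $|x-4u|\ge a$. Thus $x_k\to4u$ in measure. Each $x_k$ is monotone and the limit is continuous, so
$$
kp_{j(u)}\to2\sqrt u\qquad\text{for all }u\in(0,1).\tag{11}
$$
Fatou's lemma now gives $\int x_k\to2$, which is the claim for the uniform source.

By Scheffé's lemma, $x_k^{-1/2}\to1/(2\sqrt u)$ in $L^1$. Hence $j/k=\int_0^{q_j}x_k^{-1/2}=\sqrt{q_j}+o(1)$ uniformly in $j$. Together with (11), this gives $T_k(j(u))/p_{j(u)}\to1$. By bounded convergence,
$$
\|P_k-T_k\|_1=2\int_0^1\Big(1-\frac{T_k(j(u))}{p_{j(u)}}\Big)^{+}du\to0 .
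$$
This completes the proof. ∎

## IV. Examples and applications

### A. Uniform output

For equal probabilities, $K=1/k$. In fact $\bar D=1/(4k)$. The upper bound follows from (2), and it is approached when $Q$ tends to a unit step at the center of a cell. The guarantee (5) for $T_k$ is smaller for every $k\ge6$.

### B. Bounded input

If $W$ has a density $p_W$ that is positive almost everywhere on $[0,1]$, a change of variables in Theorem 3(a) gives
$$
\lim_{k\to\infty}k^2D(W,T_k)=\frac16\int_0^1\!\!\int_0^1\frac{\min\{p_W(w),p_W(w')\}}{\max\{p_W(w),p_W(w')\}}\,dw\,dw' .
$$
Among these sources, the uniform one is the unique worst case.

Regularity can be dropped at an arbitrarily small cost. For $\alpha>1$, every source on $[0,1]$ satisfies (B). Since $u^{2\alpha/\gamma}\le u$, the limit in (8) is at most $(\alpha+1)^2/24$. Letting $\alpha\downarrow1$ shows that $1/6$ is also the infimum of the achievable constants over all fixed sources on $[0,1]$.

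### C. The price of a fixed alphabet or entropy code

Suppose the output distribution may depend on the source. By Zador's theorem [7], every source on $[0,1]$ then has $k$-level quantizers with MMSE at most $(1+o(1))/(12k^2)$. The uniform source shows that $1/12$ is optimal in terms of both alphabet size and entropy, because $\sum p_j^3\ge e^{-2H(P_X)}\ge k^{-2}$.

For regular sources, the triangular distribution guarantees
$$
D(W,T_k)\le\frac{1+o(1)}{6k^2}=\Big(\frac e{24}+o(1)\Big)e^{-2H(T_k)},
$$
and by Theorem 3(b) neither constant can be improved. Committing to one output distribution therefore multiplies the worst-case high-resolution distortion by exactly $2$ (3.01 dB) at a given alphabet size. At a given entropy the factor is $e/2$ (1.33 dB). The same distribution is optimal for both.

### D. Gaussian and heavy-tailed input

For any $s>2$, choose $\alpha>(s+2)/(s-2)$. Theorem 2 and scaling give
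$$
D(W,P_k^\alpha)\le C_{\alpha,s}\,(\mathbb E|W|^s)^{2/s}\,k^{-2}.
$$
This is the bound of Pierce's lemma [7], now with probabilities that do not depend on the source.

For a standard Gaussian source with density $\phi$ and distribution function $\Phi$, the choice $P_X(j)\propto j^2$ gives
$$
\lim_{k\to\infty}k^2D(W,P_k^2)=\frac32\int_0^\infty\frac{(2\Phi(-w))^{4/3}}{\phi(w)}\,dw\approx3.5 .
$$
The unconstrained constant is $\sqrt3\pi/2\approx2.72$. Equal probabilities give an MMSE of order $1/(k\log k)$ [2], [10].

### E. Lattice input

Theorem 3 keeps the source fixed as $k$ grows. If the source may vary with $k$, the constant is strictly larger:
$$
\liminf_{k\to\infty}\ k^2\inf_{P_X}\bar D(P_X)>\tfrac16 .\tag{12}
$$
To prove this, suppose otherwise. Along a subsequence there are then distributions satisfying the hypotheses of Theorem 3(c), and hence (11). Put $a=15/4$, $n=\lfloor ak/2\rfloor$ and $Q(u)=\lfloor nu\rfloor/n$. This $Q$ is a uniform limit of strictly increasing functions with values in $[0,1]$. Its minimum in (1) is therefore at most $\bar D$.

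Slide a cell of length $x/n$ along $(0,1)$. Between positions where an endpoint lies on the grid $\mathbb Z/n$, both $\int_SQ$ and $\int_SQ^2$ are affine in the position, so $V(S)$ is concave. Thus $V(S)$ is smallest when an endpoint lies on the grid. Direct calculation there gives $V(S)\ge c(x)/n^3$, where $c$ is the continuous function
$$
c(x)=\frac{m(m+1)(2m+1)}6-\frac{m^2(m+1)^2}{4x},\qquad m=\lfloor x\rfloor .
$$
By (11), $np_{j(u)}\to a\sqrt u$. Fatou's lemma then gives
$$
\liminf_k k^2\bar D\ge\frac4{a^2}\int_0^1\frac{c(a\sqrt u)}{a\sqrt u}\,du=\frac8{a^4}\int_0^ac(x)\,dx .
$$
The last integral equals $\frac{33}2-\ln2-9\ln\frac32-36\ln\frac54$. The right-hand side is therefore greater than $0.1668$, which exceeds $1/6$. This contradiction proves (12).

### F. Vector input and other distortion measures

For $d\ge1$ and $r\ge1$, let
$$
\bar D_{d,r}(P_X)=\sup_W\ \inf_{f,g:\ f(W)\sim P_X}\mathbb E\|W-g(f(W))\|^r,
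$$
where the supremum is over nonatomic $W$ on $[0,1]^d$. Put $\kappa=r/d$ and
$$
K_\kappa(P_X)=\max_jq_j^{-\kappa}\sum_{i\le j}p_i^{1+\kappa}.
$$

**Theorem 4.** *There are positive constants $c$ and $C$, depending only on $d$ and $r$, such that every $P_X$ satisfies*
$$
cK_\kappa(P_X)\le\bar D_{d,r}(P_X)\le CK_\kappa(P_X).
$$

*Proof.* For the upper bound we use the classical device of ordering points along a space-filling curve. There is a surjection $\Gamma:[0,1]\to[0,1]^d$ that is Hölder continuous with exponent $1/d$ [11]. The variable $Z=\min\Gamma^{-1}(W)$ is a source on $[0,1]$ with $\Gamma(Z)=W$. Applying (3) to $Z$ gives a quantizer of $W$ with distortion at most $C\sum_jp_j\ell_j^\kappa$, where $\ell_j\le2p_j/q_j$ and $\sum_j\ell_j\le1$.

Suppose $\kappa\ge1$. For $q_j\le2/3$, the two cases in the proof of Theorem 1 give $K_\kappa\ge2^{-\kappa}p_j$ or $K_\kappa\ge p_j^\kappa(q_j/2)/(3q_j)^\kappa$. In both cases $p_j^\kappa q_j^{1-\kappa}\le CK_\kappa$, so $p_j\ell_j^\kappa\le CK_\kappa\ell_j$. For $q_j>2/3$ we have $p_j\ell_j^\kappa\le3^\kappa p_j^{1+\kappa}$. Summing proves the bound.

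If $\kappa<1$, Chebyshev's inequality for oppositely ordered functions gives
$$
\sum_jp_j\ell_j^\kappa\le2^\kappa\int_0^1p_{j(u)}^\kappa u^{-\kappa}du\le\frac{2^\kappa}{1-\kappa}\sum_jp_j^{1+\kappa}\le CK_\kappa .
$$

For the lower bound, fix $j$. Let $W$ be uniform on $A=[0,\frac13]^d$ with probability $q_j$, and uniform on $A'=[\frac23,1]^d$ otherwise. Given a quantizer, let $a_i$ be the mass of cell $i$ inside $A$.

A ball of radius $t$ holds mass at most $Cq_jt^d$ inside $A$, so cell $i$ costs at least $c\,a_i(a_i/q_j)^\kappa$. If $a_i<p_i/2$, it also costs at least $c\,a_i$, because its reconstruction point is at distance at least $1/6$ from $A$ or from $A'$. In all cases it costs at least $c\,a_i\min\{p_i/q_j,1\}^\kappa$.

These coefficients are nondecreasing in $i$, while $0\le a_i\le p_i$ and $\sum_ia_i=q_j$. The sum of the bounds is therefore smallest when $a_i=p_i$ for $i\le j$. Its value there is $c\,q_j^{-\kappa}\sum_{i\le j}p_i^{1+\kappa}$. ∎

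For $\alpha=\max\{r/d-1,0\}$, comparing power sums with integrals gives $K_\kappa(P_k^\alpha)\le Ck^{-r/d}$. A single output distribution thus attains the unconstrained worst-case order $k^{-r/d}$ for each $d$ and $r$.

For equal probabilities, $K_\kappa=k^{-\min\{1,r/d\}}$. This agrees with the bounded-support rates of [3], [6] when $r\ne d$. When $r=d$, it has no logarithmic factor, whereas those bounds carry one.

## V. Conclusion and possible extensions

For continuous sources on $[0,1]$, the worst-case distortion of a specified output distribution is governed by the explicit quantity $K$, which the triangular distribution uniquely minimizes. For fixed regular sources, this distribution is minimax at high resolution in both alphabet size and entropy. Two questions remain open.

- **Sources that vary with the resolution.** By (5) and (12), the limit points of $k^2\inf_{P_X}\bar D(P_X)$ lie in $(1/6,2]$. We have not determined them, nor the exact minimizer of $\bar D$ for a given $k$.
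- **Sharp constants for other source classes.** Theorems 2 and 4 give order-optimal output distributions under moment constraints and in higher dimensions. The minimax constants for these classes are not determined here.
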